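# On the rate of projection algorithms with intermittent control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Borwein proved that a linearly focusing, $p$-intermittent projection algorithm converges linearly when its $N$ sets are boundedly linearly regular, its active weights stay away from $0$, and its relaxation parameters stay away from $0$ and $2$. The best general rate known to us is $1-c/p^2$. Under the same hypotheses, and with $c$ allowed to depend on $N$, we obtain $1-c/p$ for $N\le3$ and $1-c/(p^{2-2/(N-2)}\log 2p)$ for $N\ge4$. For two, three, and four sets these orders are optimal; in particular, the logarithm for four sets cannot be removed. If one set is finite dimensional, the optimal asymptotic rate $1-c/p$ holds for every $N$, with $c$ depending on the sets and the limit. For constant sets it also holds almost surely when each period is run in random order. Controls with unbounded gaps are covered as well.

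## 1. Introduction, preliminaries, and notation

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $X$, with projections $P_1,\dots,P_N$ and nonempty intersection $C$. The *projection algorithm* of Bauschke and Borwein [2] seeks a point of $C$ by the iteration

$$x_{n+1}=\sum_{i=1}^N\lambda_i^{(n)}\Big[(1-\alpha_i^{(n)})x_n+\alpha_i^{(n)}P_i^{(n)}x_n\Big].$$

Here $P_i^{(n)}$ projects onto a closed convex superset $C_i^{(n)}$ of $C_i$, the relaxation parameters $\alpha_i^{(n)}$ lie in $[0,2]$, and the weights $\lambda_i^{(n)}\ge0$ have sum $1$. An index $i$ is *active* at step $n$ if $\lambda_i^{(n)}>0$. The control is *$p$-intermittent* if any $p$ consecutive steps activate every index.

Their main theorem [2, Thm. 5.7] gives linear convergence for intermittent control under three hypotheses, in which $\beta,\varepsilon\in\,]0,1]$.

- **(H1)** *Linear focusing:* $\beta\, d(x_n,C_i)\le d(x_n,C_i^{(n)})$ for all large $n$ and all active $i$.
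- **(H2)** *Parameter bounds:* $\varepsilon\le\alpha_i^{(n)}\le2-\varepsilon$ and $\lambda_i^{(n)}\ge\varepsilon$ for all large $n$ and all active $i$.
- **(H3)** *Bounded linear regularity:* on each bounded set, $d(\cdot,C)\le\kappa\max_i d(\cdot,C_i)$ for some $\kappa\ge1$.

We ask how the rate depends on $p$. If $x_n\to x$, put

$$\gamma:=\liminf_n\Big(-\frac1n\log\|x_n-x\|\Big).$$

Convergence is linear exactly when $\gamma>0$, and every number in $]e^{-\gamma},1[$ is then a rate. An essential constraint may be consulted only once in $p$ steps, so the best order one can expect in general is $\gamma\asymp1/p$.

Earlier work falls into three groups.

**I. Bounded gaps.**
*Results:* The proof in [2] gives $\gamma\ge c/(p2^p)$. Kolobov, Reich, and Zalas [12, Thm. 17] give an explicit bound of order $1/p^2$; see also [4, 6].
*Comments:* The second factor $p$ comes from estimating a displacement over $p$ steps by the Cauchy–Schwarz inequality.

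**II. Slowly growing gaps.**
*Results:* Tseng [15] studies quasi-cyclic control, in which the cycle lengths satisfy $\sum_k1/p_k=\infty$.
*Comments:* This condition comes from the same estimate.

**III. Arbitrary gaps.**
*Results:* Bauschke [1] obtains norm convergence when every subfamily is boundedly regular. Quantitative results are available for subspaces with this property [9], for subspaces of Euclidean space [11], and for polyhedral cones [5].
*Comments:* These assumptions do not follow from (H3), which is not inherited by subfamilies.

Our results, all under (H1)–(H3) and $p$-intermittent control, are as follows. No constant depends on $p$.

| Additional assumption | Lower bound for $\gamma$ | Order optimal? |
|---|---|---|
| $N=2,3$ | $c/p$ | yes |
| $N=4$ | $c/(p\log 2p)$ | yes |
| $N\ge5$, with $c$ depending on $N$ | $c/(p^{2-2/(N-2)}\log 2p)$ | not decided here |
| some $C_i$ finite dimensional, with $c$ depending on the sets and the limit | $c/p$ | yes |
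| constant sets, each period randomly reordered | $c/p$ almost surely | yes |

In the first four rows, $1/p$ may be replaced by the lower density of completed sweeps, so bounded gaps are not needed. For four sets we also find the exact growth condition on sweep lengths that guarantees norm convergence.

Section 2 bounds the displacement of the iterates. Section 3 converts these bounds into rates. The last two rows of the table are proved in §4, and §5 contains the examples showing optimality.

An *interval* $[a,b]$ consists of the steps $a,\dots,b-1$. Its length is $b-a$, and $\operatorname{diam}[a,b]$ is the diameter of $\{x_a,\dots,x_b\}$. It is a *sweep* if every index is active at one of its steps. Put $n_0=0$, and let $n_{k+1}$ be the least $n$ for which $[n_k,n]$ is a sweep ($+\infty$ if there is none). Define

$$k(n):=\max\{k:n_k\le n\},\qquad \delta:=\liminf_n k(n)/n.$$

We call $\delta$ the *sweep density*. A $p$-intermittent control has $\delta\ge1/p$.

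As in [2], an algorithm is *singular* if one index is active at each step, *unrelaxed* if $\alpha_i^{(n)}\equiv1$, and has *constant sets* if $C_i^{(n)}\equiv C_i$. We write $\ell(t):=\log_2(2t)$ for $t\ge1$.

**FACT 1.1** ([2, Lem. 3.2(iv), Thm. 2.16(v)]). *For each $z\in C$, the sequence $\|x_n-z\|$ is nonincreasing. If $d(x_n,C)\to0$, then $(x_n)$ converges to some $x\in C$, and $\|x_n-x\|\le2d(x_n,C)$ for all $n$.*

## 2. Two tools: Nearly feasible points and record times

**Setting.** In §§2–4 we assume (H1)–(H3). Discarding finitely many steps changes neither $\gamma$ nor $\delta$, so we assume that (H1) and (H2) hold for every $n$. We fix a regularity constant $\kappa$ for the closed ball with center $P_Cx_0$ and radius $d(x_0,C)$. This ball contains all iterates. Put

$$e_n:=\sum_i\lambda_i^{(n)}\alpha_i^{(n)}\|x_n-P_i^{(n)}x_n\|^2,\qquad \omega_n:=\frac{2e_n}{\beta^2\varepsilon^2},\qquad \sigma:=\frac{\beta^2\varepsilon^3}{2},$$

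and let $\omega[a,b]:=\sum_{n=a}^{b-1}\omega_n$.

The first tool says that the iterates can move only slowly away from a point that is close to all active sets.

**LEMMA 2.1.**

(i) *$\|x_{n+1}-x_n\|\le\sqrt{\omega_n}$, and $d(x_n,C_i)\le\sqrt{\omega_n}$ for every $i$ active at $n$.*

(ii) *For every $y\in X$,*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\sqrt{\omega_n}\max_{i\text{ active at }n}d(y,C_i)-\sigma\omega_n.$$

(iii) *$\sigma\,\omega[a,b]\le d^2(x_a,C)-d^2(x_b,C)$.*

*Proof.* Write $w_i=\lambda_i^{(n)}\alpha_i^{(n)}$ and $g_i=x_n-P_i^{(n)}x_n$. Then $x_{n+1}=x_n-\sum w_ig_i$ and $\sum w_i\le2-\varepsilon$. By Cauchy–Schwarz,

$$\|x_{n+1}-x_n\|^2\le\Big(\sum w_i\|g_i\|\Big)^2\le(2-\varepsilon)e_n\le\omega_n.$$

For active $i$ we have $w_i\ge\varepsilon^2$ and $\|g_i\|\ge\beta d(x_n,C_i)$. This proves (i).

Since $P_iy\in C_i^{(n)}$, we have $\langle g_i,P_iy-P_i^{(n)}x_n\rangle\le0$. Therefore

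$$\langle g_i,y-x_n\rangle\le\|g_i\|\,d(y,C_i)-\|g_i\|^2.$$

Expanding $\|x_{n+1}-y\|^2$ and using $\varepsilon e_n=\sigma\omega_n$ gives (ii). Summing (ii) with $y=P_Cx_a$ gives (iii). ∎

**LEMMA 2.2** (one active index). *Suppose $a<b$ and only the index $i$ is active on $[a,b]$. Then $\operatorname{diam}[a,b]\le2\sqrt{\omega_a}$, and*

$$\|x_b-y\|^2\le\|x_a-y\|^2+4\sqrt{\omega_a}\,d(y,C_i)\quad\text{for every }y\in X.$$

*Proof.* By Lemma 2.1(ii), distances to points of $C_i$ do not increase on $[a,b]$. Hence $x_a,\dots,x_b$ lie within $d(x_a,C_i)\le\sqrt{\omega_a}$ of $P_ix_a$. With $y'=P_iy$, the second assertion follows from

$$\|x_b-y\|^2-\|x_a-y\|^2=\|x_b-y'\|^2-\|x_a-y'\|^2+2\langle x_b-x_a,y'-y\rangle.\qquad∎$$

The second tool chooses a new comparison point each time a bound on the infeasibility has been halved.

**LEMMA 2.3** (record times). *Let $R:X\to[0,\infty[$, let $z_0,\dots,z_t\in X$ with $t\ge1$, and let $\rho_0,\dots,\rho_{t-1}\ge0$. Suppose that for $j<t$,*

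$$R(z_j)\le\rho_j\quad\text{and}\quad\|z_{j+1}-y\|^2\le\|z_j-y\|^2+2\rho_jR(y)\ \text{ for all }y\in X.$$

*Then $\|z_t-z_0\|^2\le8\,\ell(t)\sum_j\rho_j^2$.*

*Proof.* Let $S=\sum\rho_j^2$. If $S=0$, the choice $y=z_j$ shows that all the points coincide. Otherwise replace each $\rho_j^2$ by $\rho_j^2+S/t$. The hypotheses persist, and now $S/t\le\rho_j^2\le2S=\sum\rho_j^2$.

Put $j_0=0$. Given $j_s<t$, let $j_{s+1}$ be the first $j>j_s$ with $\rho_j<\rho_{j_s}/2$, or $t$ if there is none. If $j_u=t$, then $4^{u-1}\le2t$. Since $u$ is an integer, this gives $u\le\ell(t)$.

Summing the hypothesis with $y=z_{j_s}$ yields

$$\|z_{j_{s+1}}-z_{j_s}\|^2\le2\rho_{j_s}\sum_{j_s\le j<j_{s+1}}\rho_j\le4\sum_{j_s\le j<j_{s+1}}\rho_j^2.$$

By Cauchy–Schwarz, $\|z_t-z_0\|^2\le8uS$. ∎

Comparing a squared displacement with a sum of squared steps is an idea used for subspaces by Sakai [14] and by Kirchheim, Kopecká, and Müller [11]. We need the following version.

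**PROPOSITION 2.4.** *Let $r\ge2$ and $B_r:=100\cdot49^{r-2}$. Suppose $[a,b]$ has length at most $p$, where $p\ge1$ is real, and at most $r$ indices are active on it. Then*

$$\operatorname{diam}^2[a,b]\le B_r\,p^{1-2/r}\,\ell(p)\,\omega[a,b].$$

*Proof.* The hypotheses pass to subintervals, so it suffices to bound $\|x_b-x_a\|$. We use induction on $r$. In view of Lemma 2.2, we may assume that exactly $r$ indices are active and that $\Omega:=\omega[a,b]>0$. Let $R(y)$ be the largest distance from $y$ to the corresponding $r$ sets.

*Case $r=2$.* Cut $[a,b]$ into *runs*. A step with two active indices is a run by itself. The other runs are maximal intervals on which a single index is active. Let $z_0,\dots,z_t$ be the iterates at the endpoints of the runs, and let $\Omega_j$ be the sum of the $\omega_n$ over the run from $z_j$ to $z_{j+1}$.

For $1\le j<t$, each of the two indices is active at one of the two steps adjacent to $z_j$. Lemma 2.1(i) therefore gives

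$$R(z_j)\le\rho_j:=2\sqrt{\Omega_{j-1}+\Omega_j}.$$

Lemmas 2.1(ii) and 2.2 supply the other hypothesis of Lemma 2.3 for $z_1,\dots,z_t$. Since $\sum\rho_j^2\le8\Omega$, we get $\|z_t-z_1\|\le8\sqrt{\ell(p)\Omega}$. Also $\|z_1-z_0\|\le2\sqrt\Omega$, and the assertion follows.

*Case $r\ge3$.* Put

$$m:=p^{1/r},\qquad h^2:=B_{r-1}m^{r-4}\ell(p)\Omega,\qquad \omega_n':=\omega_n+\Omega/p.$$

Then $h^2\ge\Omega/m$ and $\omega'[a,b]\le2\Omega$. Call a subinterval *short* if its $\omega'$-sum is at most $\Omega/m$. A short interval has length at most $m^{r-1}$. If it misses one of the $r$ indices, its diameter is at most $h$ by the induction hypothesis.

Let $k$ be the least left endpoint of a short interval on which all $r$ indices are active. Put $k=b$ if there is no such interval.

Partition $[a,k]$ from the left by alternately taking the longest available short interval, possibly of length zero, and one further step. Each such pair has $\omega'$-sum greater than $\Omega/m$. Thus there are at most $2m$ single steps and at most $3m$ short intervals. By the choice of $k$, each of these short intervals misses an index. Consequently,

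$$\|x_k-x_a\|\le3mh+\sqrt{2m\Omega}\le5mh.$$

Suppose $k<b$. Given one of the $r$ indices $i$, let $n\ge k$ be its first active step. The interval $[k,n]$ is short and misses $i$, and $\omega_n\le\Omega/m$. Hence $d(x_k,C_i)\le2h$, so $R(x_k)\le2h$. Summing Lemma 2.1(ii) with $y=x_k$ gives

$$\|x_b-x_k\|^2\le4h\sqrt{p\Omega}=4hm^{r/2}\sqrt\Omega\le4m^2h^2.$$

Altogether, $\|x_b-x_a\|^2\le49m^2h^2=B_r\,p^{1-2/r}\ell(p)\Omega$. ∎

Many controls iterate for a long time over a working subset of the constraints. Call an interval a *$q$-stage* if any $q$ consecutive steps in it activate every index that is active somewhere in it.

**PROPOSITION 2.5.** *A $q$-stage $[a,b]$ of length at most $p$ satisfies*

$$\operatorname{diam}^2[a,b]\le16\,q\,\ell(p)\,\omega[a,b].$$

*Proof.* Subintervals of $q$-stages are $q$-stages, so again we bound $\|x_b-x_a\|$. Let $R$ be the largest distance to the sets active on $[a,b]$. Put $t=\lfloor(b-a)/q\rfloor$, $z_j=x_{a+jq}$, and

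$$\rho_j=\sum_{n=a+jq}^{a+(j+1)q-1}\sqrt{\omega_n}\qquad(j<t).$$

Lemma 2.1 verifies the hypotheses of Lemma 2.3, and $\sum\rho_j^2\le q\,\omega[a,b]$. The remaining steps move the iterate by at most $\sqrt{q\,\omega[a,b]}$. Finally, $(\sqrt8+1)^2\le16$. ∎

## 3. General Hilbert spaces: Sweeps and linear convergence

**THEOREM 3.1** (progress in one sweep). *Every sweep $[a,b]$ of length at most $p$ satisfies*

$$d^2(x_b,C)\le\Big(1+\frac{\sigma}{\kappa^2\Psi}\Big)^{-1}d^2(x_a,C),$$

*where one may take*

(i) *$\Psi=16$ if $N\le3$;*

(ii) *$\Psi=2B_{N-2}\,p^{1-2/(N-2)}\ell(p)$ if $N\ge4$;*

(iii) *$\Psi=25\,s\,q\,\ell(p)$, for any $N$, if the sweep consists of $s$ consecutive $q$-stages.*

*Proof.* Put $\Omega=\omega[a,b]$. It suffices to find $a'$ with $a\le a'\le b$ and

$$\max_i d^2(x_{a'},C_i)\le\Psi\Omega.\tag{1}$$

Indeed, (H3) and Lemma 2.1(iii) then give

$$d^2(x_b,C)\le d^2(x_{a'},C)\le\frac{\kappa^2\Psi}{\sigma}\big(d^2(x_a,C)-d^2(x_b,C)\big).$$

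(i), (ii): Choose a sweep $[a',b']\subseteq[a,b]$ that is minimal under inclusion. If it has one step, (1) follows from Lemma 2.1(i).

Otherwise, by minimality, some index is active only at its first step, and a different index is active only at its last step. Thus at most $N-2$ indices are active on $[a'+1,b'-1]$. Let $\Delta$ be the diameter of this interval. By Lemma 2.1(i),

$$\max_i d(x_{a'},C_i)\le\Delta+2\sqrt\Omega.$$

Now (1) follows from Lemma 2.2 if $N\le3$, and from Proposition 2.4 if $N\ge4$.

(iii): Proposition 2.5 and Cauchy–Schwarz give $\operatorname{diam}[a,b]\le4\sqrt{sq\,\ell(p)\Omega}$. By Lemma 2.1(i), (1) holds with $a'=a$. ∎

**THEOREM 3.2** (main theorem). *Suppose (H1)–(H3) hold and the sweep density $\delta$ is positive. Then $(x_n)$ converges linearly to a point of $C$, and*

$$\gamma\ge\begin{cases}c\,\delta&\text{if }N\le3,\\[2mm] \dfrac{c\,\delta^{\,2-2/(N-2)}}{\log(2/\delta)}&\text{if }N\ge4,\end{cases}$$

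*where $c>0$ depends only on $N,\beta,\varepsilon,\kappa$. For $p$-intermittent control, $\delta$ may be replaced by $1/p$.*

*Proof.* For large $n$ we have $k(n)\ge\delta n/2$. At most $\delta n/4$ of the sweeps $[n_k,n_{k+1}]$ completed by time $n$ are longer than $4/\delta$. Hence at least $\delta n/4$ of them have length at most $4/\delta$.

Let $\Psi$ be given by Theorem 3.1(i) or (ii) with $p=4/\delta$. That theorem and Fact 1.1 yield convergence to a point of $C$, with

$$\gamma\ge\frac\delta8\log\Big(1+\frac{\sigma}{\kappa^2\Psi}\Big)\ge\frac{\sigma\delta}{16\kappa^2\Psi}.$$

This gives the stated bounds. Both are increasing in $\delta$, which proves the last assertion. ∎

**COROLLARY 3.3** (unbounded gaps). *Suppose the steps are divided into consecutive sweeps of lengths $p_1,p_2,\dots$. Then $(x_n)$ converges in norm to a point of $C$ in each of the following cases:*

(i) *$N\le3$;*

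(ii) *$N=4$ and $\sum_k1/\log(2p_k)=\infty$;*

(iii) *$N\ge5$ and $\sum_k\big(p_k^{1-2/(N-2)}\log(2p_k)\big)^{-1}=\infty$.*

*In case (i), convergence is geometric in the number of sweeps, whatever their lengths.*

*Proof.* The product of the factors in Theorem 3.1 tends to zero. Apply Fact 1.1. ∎

**REMARKS 3.4.**

- For four sets, the corollary admits $p_k=2^k$. The quasi-cyclic condition already excludes $p_k=k^2$.
- The special role of three sets is familiar from the weak convergence theorem of Dye and Reich [7].
- If the tuple is linearly regular, then $\kappa$, and hence $c$, can be chosen independently of the starting point.
- Some dependence of $c$ on $N$ is unavoidable in a bound of order better than $p^{-2}$. Cyclic projections onto $N\ge3$ equally spaced lines through the origin of $\mathbb R^2$ have $p=N$, $\kappa\le\sqrt2$, and $\gamma=-\log\cos(\pi/N)\asymp p^{-2}$.

## 4. Reaching the optimal order: Finite dimensions and random orders

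**A finite-dimensional set.** We call a set *finite dimensional* if its affine hull is. The next proof waits for the first active set that excludes a comparison point. This device comes from the qualitative convergence arguments collected in [2, Thm. 3.10, Rem. 3.11]. We apply it to the tangent cones at the limit.

**PROPOSITION 4.1.** *Suppose $C_1$ is finite dimensional and $x\in C$. There is $\theta>0$, depending only on the sets and $x$, with the following property. If $x_n\to x$ and $L\ge1$, then*

$$\omega[a,b]\ge\theta^2\|x_b-x\|^2$$

*whenever $a$ is sufficiently large, $b-a\le L$, and $[a,b]$ consists of two consecutive sweeps.*

*Proof.* Translate so that $x=0$.

*Step 1: The constant.* The sets $C_i/t$ increase as $t\downarrow0$. Let $T_i$ be the closure of their union, and define $T$ from $C$ in the same way. These are closed convex cones. For every $z\in X$,

$$d(z,C_i/t)\downarrow d(z,T_i)\quad\text{and}\quad d(z,C/t)\downarrow d(z,T).\tag{2}$$

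Applying (H3) to $tz$ and letting $t\downarrow0$ gives $T=\bigcap_iT_i$, a known consequence of regularity (cf. [3]).

The space $Y=\operatorname{span}C_1$ is finite dimensional, so

$$Z:=\{z\in Y:\|z\|\le1,\ d(z,T)\ge1/4\}$$

is compact. For $z\in Z$, the number $r(z):=\min\{d(z,T_i):z\notin T_i\}$ is well defined and positive. Cover $Z$ by finitely many open balls with centers $z_j\in Z$ and radii $r_j/4$, where $r_j=r(z_j)$. Let $\theta$ be the minimum of $1/8$ and these radii.

By (2), there is a function $\eta(t)\to0$ as $t\downarrow0$ such that

$$d(tz_j,C_i)\le t\eta(t)\quad\text{whenever }z_j\in T_i.\tag{3}$$

*Step 2: A comparison point.* Suppose $[a,b]$ is as in the statement, but $\omega[a,b]<\theta^2\|x_b\|^2$. Choose a step $n$ of the first sweep at which index $1$ is active, and put $t=\|x_n\|$. Then $0<\|x_b\|\le t\le\|x_a\|$. In particular, $t$ is small when $a$ is large, and

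$$\sqrt{\omega_k}<\theta t\qquad(a\le k<b).\tag{4}$$

The point $z=P_1x_n/t$ lies in the unit ball of $Y$. By Lemma 2.1(i), $\|z-x_n/t\|<\theta\le1/8$. Fact 1.1 gives $d(x_n/t,C/t)\ge1/2$, so $d(z,C/t)\ge3/8$.

By Dini's theorem, the convergence in (2) is uniform on the unit ball of $Y$. Hence $z\in Z$ if $a$ is large. Choose $j$ with $\|z-z_j\|<r_j/4$, and put $y=tz_j$. Then $\|x_n-y\|<tr_j/2$.

*Step 3: A large step.* Let $n'\ge n$ be the first step at which some index $i$ with $z_j\notin T_i$ is active. The second sweep ensures that $n'<b$. By Lemma 2.1(ii), (3), and (4),

$$\|x_{n'}-y\|^2\le t^2\big(r_j^2/4+2L\theta\eta(t)\big)\le(3tr_j/4)^2$$

if $a$ is large. Since $C_i\subseteq T_i$, we also have $d(y,C_i)\ge tr_j$. Therefore

$$\sqrt{\omega_{n'}}\ge d(x_{n'},C_i)\ge tr_j/4\ge\theta t,$$

contrary to (4). ∎

**THEOREM 4.2.** *Suppose (H1)–(H3) hold, $\delta>0$, and one of the sets is finite dimensional. Let $x$ be the limit of $(x_n)$. Then*

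$$\gamma\ge c\,\delta,$$

*where $c>0$ depends only on $\beta$, $\varepsilon$, the sets, and $x$. In particular, $\gamma\ge c/p$ for $p$-intermittent control in Euclidean space.*

*Proof.* The limit exists and lies in $C$ by Theorem 3.2. For large $n$, at least $\delta n/4$ of the intervals $[n_{2k},n_{2k+2}]$ are completed by time $n$. At least $\delta n/8$ of them have length at most $L=8/\delta$.

With finitely many exceptions, each such interval $[a,b]$ satisfies

$$(1+\sigma\theta^2)\|x_b-x\|^2\le\|x_a-x\|^2,$$

by Proposition 4.1 and Lemma 2.1(ii). Thus $\gamma\ge(\delta/16)\log(1+\sigma\theta^2)$. ∎

**REMARK 4.3.** This estimate is asymptotic: the time at which it takes effect may depend on the control. The constant $\theta$ depends on $x$ only through the tangent cones. These do not change along the relative interior of a segment in $C$. Hence $c$ can be chosen independently of the limit if $C$ has finitely many faces, for example if it is a point or a polytope.

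**Random orders.** In infinite dimensions, the optimal order can be recovered by reordering the steps. We use the leave-one-out argument from the theory of algorithmic stability. Such arguments give sublinear bounds for projections sampled without replacement in work of Evron et al. [8].

**THEOREM 4.4.** *Consider a $p$-intermittent algorithm with constant sets and prescribed parameters satisfying (H2) and (H3). Reorder the steps of each interval $[kp,(k+1)p]$ by independent uniform permutations. Then*

$$\mathbb E\,d^2(x_{kp},C)\le\Big(1+\frac{\varepsilon^3}{12\kappa^2}\Big)^{-k}d^2(x_0,C).$$

*Almost surely, the iterates converge to a point of $C$ with $\gamma\ge\varepsilon^3/(48\kappa^2p)$.*

*Proof.* Fix one period and condition on its initial point $y_0$. Its steps are nonexpansive maps $A_1,\dots,A_p$. Using the parameters of $A_j$, define

$$\phi_j(y):=\Big(\sum_i\lambda_i\alpha_i\,d^2(y,C_i)\Big)^{1/2}.$$

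This function is $\sqrt2$-Lipschitz. The proof of Lemma 2.1 gives

$$\|A_jy-y\|\le\sqrt2\,\phi_j(y),\qquad d^2(A_jy,C)\le d^2(y,C)-\varepsilon\phi_j^2(y).$$

Let $\pi$ be the permutation and put $y_k=A_{\pi(k)}y_{k-1}$. Set $a_k=\mathbb E\,\phi_{\pi(k)}^2(y_{k-1})$, $a_0=0$, and $a=\sum a_k$. Choose $k\in\{1,\dots,p\}$ with $a_{k-1}+a_k\le2a/p$.

For $j\ge k$, exchangeability gives $\mathbb E\,\phi_{\pi(j)}^2(y_{k-1})=a_k$.

For $j<k$, let $y'$ be obtained by omitting the $j$th of the first $k-1$ steps. Exchangeability gives $\mathbb E\,\phi_{\pi(j)}^2(y')=a_{k-1}$. Nonexpansivity gives $\|y'-y_{k-1}\|\le\|y_j-y_{j-1}\|$. Therefore

$$\mathbb E\,\phi_{\pi(j)}^2(y_{k-1})\le2a_{k-1}+8a_j.$$

Summing over all $j$, we get $\mathbb E\sum_j\phi_j^2(y_{k-1})\le12a$. The period is a sweep, so $\sum_j\phi_j^2\ge\varepsilon^2\max_i d^2(\cdot,C_i)$. Consequently,

$$\mathbb E\,d^2(y_p,C)\le\mathbb E\,d^2(y_{k-1},C)\le\frac{12\kappa^2a}{\varepsilon^2}\le\frac{12\kappa^2}{\varepsilon^3}\big(d^2(y_0,C)-\mathbb E\,d^2(y_p,C)\big).$$

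This proves the first assertion. For $1<s<1+\varepsilon^3/(12\kappa^2)$, the series $\sum_ks^kd^2(x_{kp},C)$ has finite expectation and so converges almost surely. The second assertion follows from Fact 1.1. ∎

## 5. Optimality: Examples

All algorithms in this section are singular and unrelaxed, and have constant sets. Thus $\beta=\varepsilon=1$.

**Hyperplanes.** The Gauss–Seidel method shows that the order $\delta$ cannot be improved.

**EXAMPLE 5.1.** Let $N\ge2$, and let $A$ be the positive definite $N\times N$ matrix with diagonal entries $N$ and off-diagonal entries $-1$. Give $\mathbb R^N$ the inner product $x^{\mathsf T}Ay$, and put $C_i=\{x:(Ax)_i=0\}$. These hyperplanes are linearly regular [2, Cor. 5.22], and $C=\{0\}$. The projection $P_i$ replaces coordinate $i$ by $1/N$ times the sum of the other coordinates.

Start at $(1,\dots,1)$ and use any singular control in which every index recurs. Suppose all coordinates are at least $\mu>0$ at time $n_k$. One coordinate is left untouched until the last step of $[n_k,n_{k+1}]$. Before that step all coordinates are therefore at least $\mu/N$, and after it they are at least $\mu/N^2$.

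It follows that every coordinate of $x_n$ is at least $N^{-2k(n)-1}$. Hence

$$\gamma\le2\delta\log N.$$

For a control that uses index $N$ exactly once in each period, $\delta\le1/p$. This remains true after reordering the periods.

Together with Theorem 3.2, the example identifies the weakest possible control hypothesis.

**COROLLARY 5.2.** *Let $N\ge2$, and fix a singular control in which every index recurs. Successive projections in this order converge linearly, for every boundedly linearly regular $N$-tuple and every starting point, if and only if $\delta>0$.* ∎

**Four cones.** We now show that the logarithm for $N=4$ is necessary. Turning a vector by means of an exponentially flat cone is Hundal's idea [10]. Joining nearly lossless turns between orthogonal vectors is also the plan of Kopecká and Paszkiewicz [13]. Here we must count the steps and keep the whole tuple linearly regular.

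**LEMMA 5.3.** *Let $K\ge4$, and let $m\ge2e^{4K}$ be an integer. There are $h>0$ and angles $1/K=\psi_0<\dots<\psi_m=\pi/2$ such that, with*

$$h_k:=he^{K\psi_k},\qquad\Delta_k:=\psi_{k+1}-\psi_k,\qquad t_k:=\frac{\cos\Delta_k}{1+h_k^2},$$

*we have*

$$\tan\Delta_k=\frac{Kh_k^2}{1+h_k^2}\quad(k<m),\qquad\cos\psi_0\prod_{k<m}t_k\ge e^{-9/K}.\tag{5}$$

*Proof.* For $h\ge0$, define the angles recursively by the first formula in (5), with $\Delta_k\in[0,\pi/2[$. Then $\psi_m$ depends continuously on $h$, and it equals $1/K$ when $h=0$.

When $h=e^{-2K}$, we have $\tan\Delta_k\ge2h^2$ and hence $\Delta_k\ge h^2$. Thus $\psi_m>2$. Some $h\in\,]0,e^{-2K}[$ therefore gives $\psi_m=\pi/2$.

For this $h$, we have $h_k\le e^{-(2-\pi/2)K}\le1/K$. It follows that

$$\Delta_k\le Kh_k^2\le1/K,\qquad h_k^2\le2\tan\Delta_k/K\le4\Delta_k/K.$$

Hence $-\log t_k\le\Delta_k^2+h_k^2\le5\Delta_k/K$. The sum of these bounds is less than $8/K$, and $-\log\cos\psi_0\le1/K$. ∎

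**THEOREM 5.4.**

(i) *There are four closed convex cones in $\ell_2$, linearly regular with $\kappa=2$, with the following property. For every integer $p\ge e^{20}$, some $p$-intermittent control and some starting point give*
$$\gamma\le\frac{180}{p\log p}.$$

(ii) *Let $p_k\ge e^{20}$ be integers with $\sum_k1/\log p_k<\infty$. There are four closed convex cones in $\ell_2$, linearly regular with $\kappa=2$, and a control consisting of consecutive sweeps of lengths $p_k$, for which some orbit does not converge in norm.*

*Proof.* *Step 1: The cones.* Let $J$ be either $\mathbb Z/4\mathbb Z$ or the positive integers. Take a Hilbert space with orthonormal basis $\{u_j,f_j:j\in J\}$. For each $j$, choose parameters $K_j,m_j$ and the associated numbers $\psi_{j,k},h_{j,k},t_{j,k}$ from Lemma 5.3. Put

$$a_j(\psi):=\sin\psi\;u_j+\cos\psi\;u_{j+1},\qquad g_{j,k}:=a_j(\psi_{j,k})+h_{j,k}f_j\quad(0\le k<m_j).$$

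Subscripts of sets and projections are read modulo $4$. Let $C_i$ be the closed convex cone generated by

$$u_j,\ u_{j+1}\quad(j\equiv i)\qquad\text{and}\qquad g_{j,k}\quad(j\equiv i-1,\ 0\le k<m_j).$$

Both $u_j$ and $f_j$ are orthogonal to $C_{j+2}$. Hence $\|x\|^2\le\sum_{i=1}^4d^2(x,C_i)$ for every $x$. So $C=\{0\}$, and the tuple is linearly regular with $\kappa=2$.

*Step 2: The projections.* Fix $j$ and drop it from $a,g,\psi,h,t,K$. We claim that

$$P_{j+1}a(\psi_{k+1})=t_kg_k,\qquad P_jg_k=a(\psi_k).\tag{6}$$

The second equality holds because $a(\psi_k)\in C_j$ and $f_j\perp C_j$.

For the first, put $v=a(\psi_{k+1})-t_kg_k$. We must show that $v\perp g_k$ and that $v$ has nonpositive inner product with every generator of $C_{j+1}$. For real $\psi,\eta$ and $\varphi=\psi-\psi_k$, formula (5) gives

$$\langle v,a(\psi)+\eta f_j\rangle=t_kh_k\big[h_k(\cos\varphi+K\sin\varphi)-\eta\big].\tag{7}$$

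For the generator $g_l$, we have $\eta=h_ke^{K\varphi}$ and $|\varphi|<\pi/2$. In this range,

$$\cos\varphi+K\sin\varphi\le\max\{0,1+K\varphi\}\le e^{K\varphi}.$$

To see the first inequality, use $\sin\varphi\le\varphi$ when $\varphi\ge0$ and $\tan\varphi\le\varphi$ when $\varphi<0$. Thus (7) is nonpositive, and it vanishes for $l=k$.

For the generator $u_{j+1}=a(0)$, the expression (7) is nonpositive because $\tan\psi_k\ge1/K$. All remaining generators of $C_{j+1}$ are orthogonal to $u_j,u_{j+1},f_j$, and hence to $v$. This proves (6).

*Step 3: The orbit.* Let *phase $j$* consist of $m_j$ applications of $P_jP_{j+1}$. By (6) and positive homogeneity, this phase sends $u_j=a_j(\pi/2)$ to

$$\Big(\prod_kt_{j,k}\Big)a_j(\psi_{j,0}).$$

The next phase begins with $P_{j+2}$, which ignores the $u_j$-component. By (5), that phase therefore proceeds as if it had started at a multiple of $u_{j+1}$ with coefficient at least $e^{-9/K_j}$.

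Start at $u_1$ and run the phases in order. After phase $j$, the iterate lies in $\operatorname{span}\{u_j,u_{j+1}\}$ and has norm at least

$$\exp\Big(-9\sum_{l=1}^j1/K_l\Big).\tag{8}$$

*Step 4: The parameters.* For $p\ge e^{20}$, the values $K=(\log p)/5$ and $m=\lfloor p/8\rfloor$ satisfy the hypotheses of Lemma 5.3. Four phases with these values use all four indices and take at most $p$ steps. Repeating the last projection pads them to a sweep of length exactly $p$. This sweep contributes the factor $\exp(-180/\log p)$ to (8).

For (i), take $J=\mathbb Z/4\mathbb Z$ and repeat this sweep periodically. The control is $p$-intermittent, and $\|x_{kp}\|\ge\exp(-180k/\log p)$. This gives the bound on $\gamma$ for a quadruple in $\mathbb R^8$ depending on $p$.

Now take the Hilbert direct sum of these examples over all $p$. Projections act componentwise, and the inequality $\|x\|^2\le\sum_id^2(x,C_i)$ persists. One quadruple thus serves for every $p$.

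For (ii), let $J$ be the positive integers, and use the parameters belonging to $p_k$ in phases $4k-3,\dots,4k$. By (8), the iterates at the ends of the sweeps have norms bounded away from zero. They are pairwise orthogonal, so the orbit does not converge in norm. ∎

**REMARKS 5.5.**

- Theorems 3.2 and 5.4(i) show that the worst-case exponent for four sets has exact order $1/(p\log p)$, even for one fixed quadruple. In particular, the finite-dimensionality assumption in Theorem 4.2 cannot be dropped.
- The examples in $\mathbb R^8$ show that the constant in Theorem 4.2 cannot depend only on $N,\beta,\varepsilon,\kappa$, and the dimension.
- Theorem 5.4(ii) shows that the series condition in Corollary 3.3(ii) is exact for sequences of sufficiently long sweeps.
- Each sweep in Theorem 5.4 consists of at most five $2$-stages. The logarithm in Theorem 3.1(iii) is therefore also necessary.

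**Final remarks.** For $N\ge5$ in infinite dimensions, we have improved the order $1/p^2$ but have not determined the optimal one. Repeating one of the four cones, and using its copies once per period, shows that a logarithmic loss persists. We do not claim that the exponent $2-2/(N-2)$ is sharp in this range.
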